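# Tightness on Models and the Search Time of Satisfiability Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

If a logic program is tight on every model of its completion, then a satisfiability solver can compute its answer sets. We prove that this can increase search time by a polynomial factor when the program is translated before the query is known. We construct such programs of size $N$, with queries that an answer set solver rejects in time $O(N)$. For every translation into clauses of size at most $2^{N^\delta}$, with arbitrary new atoms, one of these queries requires $N^{4/3-\varepsilon}$ resolution steps. Refuting it by clause learning costs $N^{3/2-\varepsilon}$, and $N^{2-\varepsilon}$ if the learned clauses have at most $N^{1-\varepsilon}$ literals. Here $\varepsilon>0$ is arbitrary and $\delta>0$ depends on it. The exponent 2 is optimal. No complexity-theoretic assumption is used.

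## Introduction

This paper is concerned with what is lost when an answer set solver is replaced by a satisfiability solver. Fages (1994) proved that the answer sets for a tight program are the models of its completion (Clark 1978). Babovich, Erdem and Lifschitz (2000) showed that it suffices for the program to be tight on each model of its completion, and concluded that an answer set solver can then be dispensed with. In their experiments, grounding and completion were regarded as preprocessing, independent of the particular planning problem, and the solvers were compared by search time. We study the same comparison.

Their condition allows the level mapping to depend on the model. For instance, the completion of

$$
\begin{array}{lll}
a\leftarrow \mathit{not}\ b,\quad & q\leftarrow a,\quad & p\leftarrow q,a,\\
b\leftarrow \mathit{not}\ a, & p\leftarrow b, & q\leftarrow p,b
\end{array}
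$$

has the models $\{a,p,q\}$ and $\{b,p,q\}$. The program is tight on both, but $q$ must be placed below $p$ in the first and above $p$ in the second.

This freedom has a computational price. An answer set solver such as SMODELS (Simons, Niemelä and Soininen 2002) falsifies an unfounded set all at once, in linear time. If one level mapping serves for all models, unit propagation does the same by going through the set level by level. Otherwise there may be no order to follow. We show that clause learning cannot make up for this, even with the help of a subexponential number of new atoms and precomputed consequences.

Several translations of nontight programs into clauses are known (Ben-Eliyahu and Dechter 1994; Lin and Zhao 2004; Janhunen 2006). Earlier lower bounds concern the formula that a translation produces. Lifschitz and Razborov (2006) bound its size when new atoms are forbidden, and Hecher (2022) bounds its treewidth; both results are conditional. Bessiere et al. (2009) allow arbitrary new atoms and obtain unconditional size bounds from monotone circuits, but only for encodings on which unit propagation does all the work. Gwynne and Kullmann (2013) consider stronger inference, and prove lower bounds for representations without new atoms. Proof-theoretic comparisons of the two kinds of solvers (Gebser and Schaub 2006; Järvisalo and Oikarinen 2008) deal with particular translations. Our theorem bounds the search time of solvers that learn clauses, and it covers all translations up to the stated size at once.

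We first state the theorem and describe the programs. Then we reduce the theorem to a lemma about case distinctions with short descriptions, and prove that lemma.

## Search Time after Translation

Programs are finite, propositional and without classical negation. The *size* of a program or of a set of clauses is the number of occurrences of atoms in it. Standard definitions are collected in the appendix.

A *translation* of $\Pi$ is a set $\Phi$ of clauses, possibly with new atoms, whose models, restricted to the atoms of $\Pi$, are the answer sets for $\Pi$. A *query* is a consistent set $Q$ of literals over the atoms of $\Pi$, regarded as unit clauses.

We say that $Q$ is *rejected by an unfounded set* if $\Pi$ contains a constraint $\leftarrow\mathit{not}\ A$ and $A$ belongs to a set that is unfounded with respect to $Q$. In that case no answer set satisfies $Q$. An answer set solver detects this in linear time, by one computation of the greatest unfounded set.

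A satisfiability solver has to refute $\Phi\cup Q$. We describe its work by proofs that are checked by unit propagation (Goldberg and Novikov 2003). A *learning refutation* is a sequence of *learned clauses* $C_1,\dots,C_m$, of which only the last is empty. Each $C_i$ comes with a *chain* $D_1,\dots,D_r$ of clauses from $\Phi\cup Q\cup\{C_1,\dots,C_{i-1}\}$ and with literals $l_h\in D_h$ for $h<r$. We require that every literal of $D_h$, apart from $l_h$ when $h<r$, belong to $C_i$ or be the complement of some $l_{h'}$ with $h'<h$.

The *cost* of the refutation is the total length of the learned clauses and of the clauses in all chains. Conflict analysis reads the clauses that it resolves. Thus the cost is, up to a constant factor, a lower bound on the running time of a clause-learning solver, whatever its decisions and restarts.

**Theorem.** *For every $\varepsilon>0$ there exist $\delta>0$ and programs $\Pi$ of arbitrarily large size $N$, each tight on every model of its completion, with the following property. For every translation $\Phi$ of $\Pi$ of size at most $2^{N^\delta}$ there is a query $Q$, rejected by an unfounded set, such that*

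1. *every resolution refutation of $\Phi\cup Q$ has at least $N^{4/3-\varepsilon}$ clauses;*
2. *every learning refutation of $\Phi\cup Q$ has cost at least $N^{3/2-\varepsilon}$;*
3. *every learning refutation of $\Phi\cup Q$ in which at most $t$ learned clauses are longer than $N^{1-\varepsilon}$ has cost at least $N^{2-\varepsilon}/(t+1)$.*

Two familiar constructions show that nothing like this happens under Fages' original condition, and that the exponent 2 cannot be increased.

**Proposition.** *Every program of size $N$ has a translation $\Phi$ of size $O(N^2)$ such that, for every query $Q$ rejected by an unfounded set, $\Phi\cup Q$ has a learning refutation of cost $O(N^2)$ whose only learned clause is the empty one. For tight programs both bounds can be replaced by $O(N)$.*

**Proof:** Clausify the completion using a new atom for each body. If the program is tight, unit propagation falsifies the unfounded set in the order of levels.

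In general, let $h$ be the number of atoms, and add atoms $A^0,\dots,A^h$ for every atom $A$. Declare $A^0$ false. Define $A^{i+1}$ to hold iff some rule with head $A$ has a true body and $B^i$ holds for all its positive body atoms $B$. Add $A\to A^h$. The result is a translation. By induction on $i$, unit propagation falsifies $A^i$ for all $A$ in the unfounded set. In both cases the chain uses each clause at most once. ∎

## A Program with Switches

Fix a multiple $k\ge 12$ of 6, and let $q$ tend to infinity. Constants in asymptotic notation may depend on $k$. A *name* is an element of $\{1,\dots,q\}^k$, and $n=q^k$ is the number of names. A *type* is a pair $\tau=(\pi,j)\in\{0,1\}^2$.

Let $P$ consist of the rules

$$
\begin{array}{lr}
\mathit{goal}\leftarrow p_\pi(v), & (1)\\
p_\pi(v)\leftarrow, & (2)\\
p_\pi(v)\leftarrow c_{\pi,0}(0,v),\ c_{\pi,1}(0,v), & (3)\\
c_{\pi,j}(i-1,w)\leftarrow c_{\pi,j}(i,w')\qquad (1\le i\le 2k^2).\quad & (4)
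\end{array}
$$

Here $v$ is any name, and $w,w'$ are names that agree outside the position congruent to $i$ modulo $k$. The expression $c_{\pi,j}(2k^2,v)$ stands for $p_{1-\pi}(v)$.

Program $\Pi$ selects rules of $P$ that derive *goal* without cycles. To form it, add a *switch* $\mathit{on}(\rho)$ to the body of each rule $\rho$ of $P$, and add the constraint $\leftarrow\mathit{not}\ \mathit{goal}$. For each atom $A$ of $P$ introduce atoms $\mathit{bit}(A,1),\dots,\mathit{bit}(A,d)$, where $2^d$ is the least power of 2 exceeding the number of atoms of $P$. For each switch and each bit $X$ add the rules $X\leftarrow\mathit{not}\ X'$ and $X'\leftarrow\mathit{not}\ X$. Finally, whenever $\rho$ has head $A$ and body atom $B$, add

$$
\begin{array}{ll}
\mathit{less}(B,A,i)\leftarrow \mathit{bit}(A,i),\ \mathit{not}\ \mathit{bit}(B,i) & (1\le i\le d),\\
\mathit{less}(B,A,i)\leftarrow \mathit{less}(B,A,i-1),\ \mathit{bit}(A,i) & (1<i\le d),\\
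\mathit{less}(B,A,i)\leftarrow \mathit{less}(B,A,i-1),\ \mathit{not}\ \mathit{bit}(B,i)\quad & (1<i\le d),\\
\leftarrow \mathit{on}(\rho),\ \mathit{not}\ \mathit{less}(B,A,d).
\end{array}
$$

The size $N$ of $\Pi$ is $O(q^{k+1}\log q)$, so that $N\le q^{k+2}$.

In a model of the completion, $\mathit{less}(B,A,d)$ holds iff the number written by the bits of $B$ is smaller than that of $A$. Assign level 0 to switches, bits and their primed copies, level $i$ to $\mathit{less}(B,A,i)$, and level $d+1$ plus its number to each atom of $P$. This shows that $\Pi$ is tight on that model.

Suppose that $E\subseteq P$ derives *goal*. For each derivable atom, switch on one rule of $E$ that derives it at the earliest stage, and write that stage in its bits. This gives an answer set for $\Pi$. From now on we fix a translation $\Phi$ of size at most $2^q$. For each such $E$ we also fix a model $y_E$ of $\Phi$ in which only switches of rules from $E$ are true.

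The query is chosen at random, by means of a *coloring* of the atoms of $P$:

- Each *inner atom* $c_\tau(i,w)$, $0<i<2k^2$, is black or white.
- Each atom $p_\pi(v)$ receives a *label* from $\{0,1,*\}$. If the label is $j\in\{0,1\}$, then $p_\pi(v)$ and $c_{\pi,j}(0,v)$ are black.
- The atom *goal* is black, and all remaining atoms are white.

The random choices are uniform and independent. "Almost every" will mean with probability $1-o(1)$.

A rule of $P$ is *cut* if its head is black and its body has no black atom. Let

$$Q=\{\neg\mathit{on}(\rho):\rho\text{ is cut}\}.$$

The black atoms form an unfounded set that rejects $Q$.

## From Refutations to Menus

A *term* is a set of literals, understood as a conjunction. A *menu* is a set of at most $q^{2k}$ terms. It *covers* a term $K$ if every model of $\Phi$ that satisfies $K$ satisfies some term of the menu.

Given $Q$ and a set $\mathcal S$ of menus, we define *rank* as follows. A term has rank 0 if it contains $\mathit{on}(\rho)$ for a cut rule $\rho$. It has rank at most $r+1$ if it has rank at most $r$, or is covered by a menu from $\mathcal S$ whose terms all have rank at most $r$. Adding literals to a term does not increase its rank.

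**Main Lemma.** *Let $1\le g\le k-5$ be an integer, and let $\mathcal M$ be a set of $2^{O(q^{k-1})}$ menus that does not depend on the coloring. For almost every coloring, and every $\mathcal S\subseteq\mathcal M$ with $|\mathcal S|\le 2^{q^{g-3/4}}$, the empty term does not have rank at most $q^{k-g-4}$.*

Let $W=q^{k-2}$, and call a clause *long* if it has more than $W$ literals, and *short* otherwise. Each menu in the next two proofs is described, in a fixed format, by $O(W)$ literals, pointers within the description, and numbers of clauses of $\Phi$. Each of these items takes $O(q)$ bits. We take $\mathcal M$ to be the set of all menus with such descriptions, including the empty menu.

Both proofs cut the refutation into blocks, as in time-space tradeoffs (Borodin and Cook 1982). The treatment of frequent literals in the second comes from Clegg, Edmonds and Impagliazzo (1996) and Ben-Sasson and Wigderson (2001).

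**Lemma 1.** *Suppose that $\Phi\cup Q$ has a learning refutation of cost $S\le q^{2k-1}$ with $t\le W$ long learned clauses. Then the empty term has rank $O(S/W+t+1)$ relative to a set of $q^{O(t+1)}$ menus from $\mathcal M$.*

**Proof:** A *line* $(i,h)$ is position $h$ in the chain of $C_i$. The last position is the *top line* of $C_i$. List first the lines of the long learned clauses, by increasing $i$, and then those of the short ones, by decreasing $i$. Within each chain let $h$ decrease.

A *state* consists of a line $(i,h)$ and a term $T$. The term picks one literal from each of the first several long learned clauses, including all that precede $C_i$, and only those if $C_i$ is long. The term of the state consists of

- the literals of $T$;
- the complement of $l_h$, unless the line is a top line;
- the complements of the literals of $C_i$, if $C_i$ is short.

The first line, with $T=\emptyset$, has the empty term.

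Let a model $y$ of $\Phi$ satisfy the term of a state. Suppose first that $y$ satisfies a literal $l$ of $D_h$. If $D_h$ is a long learned clause, take for $l$ the literal picked by $T$. If $l$ is the complement of $l_{h'}$ with $h'<h$, move to line $(i,h')$. Otherwise $l\in C_i$ and $C_i$ is long. Then add $l$ to $T$ and move to the top line of the next clause in the list, which is long or empty.

Suppose now that $y$ falsifies $D_h$. Then $D_h$ is neither in $\Phi$ nor a long learned clause. If it is a short learned clause, move to its top line. Otherwise it is a clause $\neg\mathit{on}(\rho)$ of $Q$, and we stop with the term $\{\mathit{on}(\rho)\}$ of rank 0. In every case $y$ satisfies the new term, and every move goes forward in the list.

Give each line weight 1, plus $|D_h|$ if $D_h$ is short, plus $|C_i|$ if it is the top line of a short $C_i$. The total weight is at most $2S$. Cut the list into $O(S/W+t+1)$ blocks of weight $O(W)$, so that a block ends after the lines of each long learned clause, and each line whose $D_h$ is a long clause of $\Phi$ is a block by itself.

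For a block and a term $T$, form the menu of all terms with which the moves above can stop in the block or leave it. This menu covers the term of every state in the block with this $T$. It is described by $T$, at most one short learned clause begun in an earlier block, and $O(W)$ further literals and pointers. A long clause of $\Phi$ is given by its number.

Consequently the rank of the empty term is at most the number of blocks. There are at most $(S+1)^t$ choices of $T$. ∎

**Lemma 2.** *Suppose that $\Phi\cup Q$ has a resolution refutation with at most $bW$ clauses, where $1\le b\le W$ is an integer. Then the empty term has rank $O(b^2)$ relative to a set of $q^{O(b)}$ menus from $\mathcal M$.*

**Proof:** We may assume that every clause is used, so that at most $2bW$ literals occur. Inconsistent terms are covered by the empty menu. Given a consistent term $T$, call a clause *live* if it has no literal from $T$. Call a literal *frequent* if it occurs in at least $W$ live clauses.

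For a model $y$ of $\Phi$ and $T$, walk from the empty clause towards the initial clauses. Each premise of the current clause adds to it at most one literal, its *pivot*. If $T$ falsifies a pivot, go to that premise. Otherwise, if some pivot is frequent, go to the first such premise. Otherwise go to the premise whose pivot is false in $y$.

Every clause $C$ reached is live, and its infrequent literals are false in $y$. Each of them has stayed in the clauses of the walk since it last entered, so it entered during the last $W$ steps. Thus there are at most $W$ of them. Let $K(T,C)$ consist of $T$ and their complements.

Cut the refutation into $b$ blocks of at most $W$ consecutive clauses. Let $C$ be a clause reached by the walk and not initial. Let $C'$ be a clause at which a walk from $C$ can end or first leave the block. For each possible path from $C$ to $C'$, add to $K(T,C)$ the complements of the infrequent pivots on the path. The intersection of these sets over all such paths contains $K(T,C')$. These intersections, one for each $C'$, form a menu that covers $K(T,C)$. It is described by $K(T,C)$ and the graph of possible moves in the block, with their pivots.

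If $C\in\Phi$, use the menu of all terms $K(T,C)\cup\{l\}$ with $l\in C$. If $C$ is a clause $\neg\mathit{on}(\rho)$ of $Q$, include $\{\mathit{on}(\rho)\}$ as well. For infrequent $l$ the term is inconsistent. For frequent $l$, start a new walk with $T\cup\{l\}$.

Each new start removes at least $W$ live clauses. So, beginning with $T=\emptyset$, there are at most $b+1$ walks, each using at most $b+1$ menus. There are $q^{O(b)}$ pairs $(T,C)$. ∎

**Proof of the Theorem:** Take a coloring for which the Main Lemma holds with every admissible $g$.

Let $g=k/3-1$ and $b=q^{g-1}$. Then $b^2=o(q^{k-g-4})$. By Lemma 2, every resolution refutation has more than $bW=q^{4k/3-4}$ clauses.

Consider now a learning refutation of cost $S$ with exactly $t$ long learned clauses. We claim that

$$S\,(t+1)\ge q^{2k-9}.\tag{5}$$

If $t>q^{k/2-3}$, this follows from $S\ge tW$. Otherwise take the least $g\ge1$ with $t\le q^{g-1}$. Then $g\le k/2-2$ and $q^g\le q^2(t+1)$. If $S$ were at most $q^{2k-g-7}$, Lemma 1 would give rank $O(q^{k-g-5})$, contrary to the Main Lemma. This proves (5). Together with $S\ge tW$, it implies $S^2\ge q^{3k-11}/2$.

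Since $N\le q^{k+2}$, the three bounds follow for sufficiently large $k$, with $\delta=1/(k+2)$. For the third, note that $W\ge N^{1-\varepsilon}$ when $k$ is large. ∎

## Proof of the Main Lemma

We consider derivations of *goal* that have a fixed shape but varying names, as in the work of Raz and McKenzie (1999). In each derivation one path is black, and the only cut rule is at its end. Whenever a menu is applied, we lengthen this path so that the name at its end remains undetermined. This is possible because a menu has too short a description to tell black names from white ones.

Let $s=q^g$ and $I=\{1,\dots,q\}^g$. Choose an even $\ell$ such that $L=2^{\ell-1}$ satisfies $q^{k-g-3}/4<L\le q^{k-g-3}$. Thus $\ell=\Theta(\log q)$. Let

$$\eta=q^{-1/3},\qquad \kappa=\frac1{512\,\ell^2},\qquad R=q^{k-g-4}.$$

The shape is an acyclic graph $H$ with nodes $(m,e)$, where $0\le m<L$ is the *column* and $0\le e<\ell$ is the *layer*. The root is $(0,\ell-1)$. Nodes with $m\ge L/2$ are leaves. Every other node has, for $j=0,1$, the $j$-th child

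$$(m+j2^e,\ e+1)\ \text{ if } e<\ell-1,\qquad (m+1+j,\ 0)\ \text{ if } e=\ell-1.$$

The *parity* of the node is $e\bmod 2$, and the arc to its $j$-th child has type $(e\bmod 2,\,j)$. Distinct arcs with a common node have different types.

We will use McDiarmid's inequality (1989). Let $G$ be a function of independent random variables, and suppose that changing the $i$-th variable changes $G$ by at most $c_i$. Then

$$\Pr[\,|G-\mathrm E G|>\eta\,]\le 2\exp\Big(-2\eta^2\Big/\sum_i c_i^2\Big).$$

Call $G$ *$m$-stable* if $c_i=O(1/m)$ for all $i$ and $\sum c_i=O(1)$. In that case the bound is $2\exp(-\Omega(\eta^2m))$.

### Random Tables

A *route* of type $\tau$ is a sequence of names $w_0,\dots,w_{2k^2}$ whose consecutive members are joined by rules (4). Its inner atoms are $c_\tau(i,w_i)$ for $0<i<2k^2$. It consists of $k$ *segments* of $2k$ steps. Between two given names there are $n$ segments, one for each middle name. An atom strictly inside a segment lies on at most $n/q$ of them.

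Consider the following fractions:

- for each parity, the fraction of names with a given label;
- for each type and inner position, the fraction of atoms with a given color;
- for each type, segment position and pair of names, the fraction of segments between them whose $2k-1$ inside atoms all have a given color.

A coloring is *regular* if each of these is within $\eta$ of its expectation. There are $q^{O(1)}$ of them and all are $q$-stable, so almost every coloring is regular.

For a regular coloring we draw *tables*, making the following choices uniformly and independently.

For each node $b$ of parity $\pi$, label $c$ and index $x\in I$, the *entry* $(b,c,x)$ receives a name $v$ such that $p_\pi(v)$ has label $c$.

For each arc $(a,b)$ of type $\tau$, color $\chi$, number $0<i<k$ and index $x\in I$, the *junction* $(i,x)$ receives a name $w$ such that $c_\tau(2ki,w)$ has color $\chi$.

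For $x,x'\in I$, let $x^{(i)}$ take its first $\min(i,g)$ digits from $x'$ and the rest from $x$. The route of color $\chi$ from entry $(a,c,x)$ to entry $(b,c',x')$ passes through the junctions $(1,x^{(1)}),\dots,(k-1,x^{(k-1)})$. For each pair of points that are consecutive on such a route, we draw one segment between their names whose inside atoms have color $\chi$. All routes through this pair share that segment. The tables are thus specified by $O(L\ell sq)$ names.

Fix an arc $(a,b)$. The *bundle* of an entry of $a$ or $b$ consists of its index, its name, and the segments on other arcs that begin or end at it. The *background* consists of all data in the tables except these bundles and the junctions and segments of $(a,b)$. A *test* is a Boolean function of a background, a bundle at $a$, a bundle at $b$, and a route between their names. It is defined on all data of this form, regardless of colors.

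**Lemma 3.** *Suppose that a set of $q^{O(1)}$ tests, independent of the coloring, is given for every arc and every menu in $\mathcal M$. For almost every coloring and every $\mathcal S\subseteq\mathcal M$ with $|\mathcal S|\le2^{q^{g-3/4}}$, there are tables with the following properties.*

*(a) Among the entries with a given node and label, fewer than $\kappa s$ share any one name.*

*(b) Take a menu in $\mathcal S$ and an arc from $a$ to its $j$-th child $b$. All entries $(a,j,x)$, with fewer than $\kappa s$ exceptions, satisfy the following for every test in the corresponding set and each $c\in\{0,1\}$. If the test accepts at least $2\kappa s$ entries $(b,*,x')$ with their white routes, then it accepts at least $\kappa s$ entries $(b,c,x')$ with their black routes.*

**Proof:** Fix a menu, an arc $(a,b)$ of type $\tau$, and a possible background. Let $(\chi,c)$ be one of (white, $*$), (black, 0), (black, 1).

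*Step 1: the coloring.* Expose the whole coloring except the inner atoms of type $\tau$ and the labels of the parity of $b$. The other arcs at $a$ and $b$ have types different from $\tau$. So we can already draw a bundle with a given index and name. If some segment of the required color does not exist, use an arbitrary one.

For a bundle $\alpha$ at $a$, consider the following experiment. Choose $x'\in I$ uniformly. Choose uniformly a route that starts at the name of $\alpha$, and let $v$ be its last name. Draw a bundle at $b$ with index $x'$ and name $v$. Let $\omega=3\cdot2^{2k^2-1}$ if all inner atoms of the route have color $\chi$ and $v$ has label $c$, and let $\omega=0$ otherwise. For a test $f$, put

$$U_f(\alpha)=\mathrm E f,\qquad V_f(\alpha)=\mathrm E[\omega f],$$

with expectations taken over this experiment.

The number $U_f(\alpha)$ depends neither on $(\chi,c)$ nor on the unexposed part of the coloring. As a function of that part, $V_f(\alpha)$ has expectation $U_f(\alpha)$. It is $q$-stable, because the experiment involves $2k^2$ unexposed variables, and any given one with probability at most $1/q$.

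Now draw $\alpha$ with a uniform index and a uniform name, and let

$$G=\mathrm E_\alpha\max_f|V_f(\alpha)-U_f(\alpha)|.$$

A union bound over the tests shows that the expectation of $G$ is at most $2\eta$. Since the first name of the route is now uniform, so are all its names. Each unexposed variable is therefore involved with probability $1/n$, and $G$ is $n$-stable. Hence $G\le3\eta$ except with probability $\exp(-\Omega(q^{k-2/3}))$.

A background takes $O(L\ell sq\log q)=o(q^{k-1})$ bits, and there are $2^{O(q^{k-1})}$ menus. So almost every coloring is regular and satisfies $G\le3\eta$ for all menus, arcs, backgrounds and $(\chi,c)$ at once. Fix such a coloring, and then $\mathcal S$.

*Step 2: the tables.* Condition on the background. Generate the remaining data from independent seeds: one for each bundle, and one for each junction and each segment of the arc. A segment is a function of its seed and of the names at its ends.

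Let $\alpha_x$ be the bundle of $(a,j,x)$. Let $F_f(x)$ be the fraction of $x'$ for which $f$ accepts $\alpha_x$, the bundle of $(b,c,x')$ and the route of color $\chi$ between them.

By regularity, given $\alpha_x$, each of these routes has density $(1+O(\eta))\omega$ relative to the uniform route. Consequently

$$\mathrm E[F_f(x)\mid\alpha_x]=V_f(\alpha_x)+O(\eta).$$

Given $\alpha_x$, each $x'$ involves $2k$ seeds, and a seed can be involved only for one value of the first digit of $x'$. Thus $F_f(x)$ is $q$-stable. The name of $\alpha_x$ has density at most 4 relative to a uniform name. It follows that

$$\Delta=\frac1s\sum_x\max_f|F_f(x)-U_f(\alpha_x)|$$

has expectation at most $4G+O(\eta)=O(\eta)$.

Each pair $(x,x')$ involves $2k+1$ seeds, and each seed is involved in at most a $1/s$ fraction of the pairs. So $\Delta$ is $s$-stable, and $\Delta=O(\eta)$ except with probability $\exp(-\Omega(q^{g-2/3}))$. This permits a union bound over $\mathcal S$, the arcs and the three pairs $(\chi,c)$.

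By Markov's inequality, only $O(\eta s/\kappa)<\kappa s$ indices $x$ have $|F_f(x)-U_f(\alpha_x)|>\kappa/2$ for some $f$ and some $(\chi,c)$. This gives (b).

Finally, a given name occurs at least $\kappa s$ times for a given node and label with probability at most $(12/(\kappa n))^{\kappa s}$. A union bound gives (a). ∎

### Trails

A *trail* is a path in $H$ that starts at the root, with an entry for each of its nodes and a color for each of its arcs. A *completion vector* $x$ assigns an index $x_b\in I$ to every node $b$ off the path. It gives the entry $(b,*,x_b)$ to that node, and it makes every arc off the path white.

A trail and a completion vector determine a name for every node and a route for every arc. Let $E$ consist of rule (1) for the root, rules (2) for the leaves, rules (3) for the other nodes, and the rules (4) along all routes. This set derives *goal*. We call $y_E$ the *model* of the trail and the vector.

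Let $\Lambda$ be a set of nodes, which we call *pinned*. A column $m$ is *safe* for $\Lambda$ if, for every $h\ge1$, at most $h/(16\ell)$ of the columns $m,\dots,m+h-1$ contain pinned nodes. This notion comes from Erdős, Graham and Szemerédi (1975). A safe column contains no pinned node.

There are at most $16\ell|\Lambda|$ unsafe columns. Indeed, take a violating interval that starts at the least unsafe column, then one that starts at the least unsafe column beyond it, and so on. These intervals are disjoint and cover all unsafe columns. By $u(\Lambda,m)$ we denote the number of unsafe columns smaller than $m$.

Consider a trail that ends at $(m,\ell-1)$. It *supports* a term $K$ *at time* $r\le R$ if there are a set $\Lambda$ of nodes and a set $Z$ of completion vectors, all equal on the pinned nodes, with the following properties. Here $F$ is the set of nodes that are neither pinned nor on the path.

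- **(S1)** The model of the trail and any $x\in Z$ satisfies $K$.
- **(S2)** $|Z|\ge s^{|F|}\,2^{|\Lambda|/\ell}\,(8q^{2k})^{-r}$.
- **(S3)** If $J\subseteq F$, $|J|\le\ell$ and $x$ is uniform in $Z$, then each value of $x_J$ has probability at most $16s^{-|J|}$.
- **(S4)** Column $m$ is safe for $\Lambda$, and $m\le16u(\Lambda,m)+r$.

Since $|Z|\le s^{|F|}$, condition (S2) implies $|\Lambda|=O(R\log^2q)$. Hence $\ell|\Lambda|=o(L)$ and $m=o(L)$.

A *leg* from $b_0=(m,\ell-1)$ is a path $b_0,b_1,\dots,b_\ell$ of the form

$$b_{i+1}=\big(m+1+(h\bmod2^i),\ i\big)\qquad(0\le i<\ell),$$

where $0\le h<L$. It starts with child 0 and ends in column $m+1+h$.

**Lemma 4.** *Suppose that (S4) holds for $m,\Lambda,r$, that $r<R$, and that $\Lambda'\supseteq\Lambda$ has size $O(R\log^2q)$. Choose $e$ uniformly from $\{0,\dots,\ell-1\}$ and $h$ uniformly from $\{0,\dots,2^e-1\}$. With probability at least $1/(4\ell)$, the number $h$ defines a leg that avoids $\Lambda$, and (S4) holds for $m+1+h,\ \Lambda',\ r+1$.*

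**Proof:** Take the least $e$ such that at most one eighth of the columns $m+1,\dots,m+2^e$ are unsafe for $\Lambda'$. Then $2^e=O(\ell|\Lambda'|+1)=o(L)$, so every $h<2^e$ defines a leg. It suffices to show that the probability is at least $1/4$ for this $e$.

For $i\le e$, the column of $b_{i+1}$ is uniform on $m+1,\dots,m+2^i$. As $m$ is safe for $\Lambda$, that column meets $\Lambda$ with probability at most $1/(8\ell)$. The later nodes stay in the column of $b_{e+1}$. So the leg meets $\Lambda$ with probability at most $1/8$.

If $e=0$, then column $m+1$ is safe for $\Lambda'$, and (S4) follows. If $e>0$, then with probability at least $3/8$ the last column is safe and $h\ge2^{e-1}$. In that case, by the choice of $e$, the leg passes over more than $2^e/16$ unsafe columns while advancing by at most $2^e$. Again (S4) follows. ∎

A *white extension* of a trail to a child $b$ of its last node appends a white arc and one of the $s$ entries $(b,*,x')$. Given a menu $M$, a time $r$ and a leg, we define *promising* trails backwards along the leg:

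- A trail ending at $b_{\ell-1}$ is promising if, for some $K'\in M$, at least $2\kappa s$ of its white extensions to $b_\ell$ support $K'$ at time $r+1$.
- A trail ending at $b_i$, $i<\ell-1$, is promising if at least $2\kappa s$ of its white extensions to $b_{i+1}$ are promising.

**Lemma 5.** *If a trail supports $K$ at time $r<R$ and $M$ covers $K$, then the trail is promising for some leg.*

**Proof:** We use the density-restoring partition of Göös, Pitassi and Watson (2017). Let $\gamma=2^{1/\ell}/s$. Split $Z$ into classes according to the first term of $M$ that the model satisfies.

In each class, repeat the following while at least $|Z|/(2q^{2k})$ vectors remain. Choose a maximal set $J\subseteq F$ such that some value of $x_J$ has probability at least $\gamma^{|J|}$ among the remaining vectors. The empty set qualifies, so such a set exists. Remove the vectors with that value, and call them a *piece*.

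The pieces contain at least half of $Z$. Each piece $Z'$ satisfies

$$|Z'|\ge\frac{|Z|\,\gamma^{|J|}}{2q^{2k}}.\tag{6}$$

By the maximality of $J$,

$$\Pr_{x\in Z'}[x_{J'}=\xi]\le\gamma^{|J'|}\quad\text{for all }J'\subseteq F\setminus J\text{ and all }\xi.\tag{7}$$

Put $\Lambda'=\Lambda\cup J$. From (6), (S2) and $|Z'|\le s^{|F|-|J|}$ we get $|\Lambda'|=O(R\log^2q)$. By Lemma 4 and averaging, a single leg satisfies the conclusion of that lemma for pieces that together contain at least $|Z|/(8\ell)$ vectors. Fix this leg. Its nodes $b_1,\dots,b_\ell$ belong to $F$.

Take one of these pieces $Z'$, and let $K'$ be its term. Let $D$ be the number of nodes among $b_1,\dots,b_\ell$ that are outside $J$. Node $b_\ell$ is one of them, because its column is safe for $\Lambda'$. Call a value of $(x_{b_1},\dots,x_{b_\ell})$ *typical* if its probability in $Z'$ is at least $s^{-D}/4$. At most $s^D$ values occur, so the typical ones have total probability at least $3/4$.

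Extend the trail along the leg by the white extensions given by a typical value. The result supports $K'$ at time $r+1$. The witnesses are $\Lambda'$ and the vectors of $Z'$ with that value. Conditions (S1) and (S4) are clear. Condition (S2) follows from (6), since the new set $F$ has $|F|-|J|-D$ elements. Condition (S3) follows from (7), because

$$\frac{\gamma^{|J'|+D}}{s^{-D}/4}\le16s^{-|J'|}\qquad\text{for }|J'|\le\ell.$$

At most $s^{D-1}$ values of the prefix $(x_{b_1},\dots,x_{b_{\ell-1}})$ occur in $Z'$, and each full value has probability at most $2s^{-D}$. So the typical values whose prefix has fewer than $2\kappa s$ typical continuations have total probability at most $4\kappa$. Thus at least half of the vectors in $Z'$ have a prefix that gives a promising trail.

Such vectors make up at least a $1/(16\ell)$ fraction of $Z$. By (S3), at least a $1/(256\ell)=2\kappa\ell$ fraction of all sequences in $I^{\ell-1}$ give promising trails.

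Suppose that the original trail is not promising. A random sequence of white extensions can then end in a promising trail only by passing, at some step, from a trail that is not promising to one that is. This has probability less than $2\kappa\ell$, a contradiction. ∎

**Proof of the Main Lemma:** Call a trail *black* if all its arcs are black and the label of each entry except the last is the number of the child that the path takes next.

We first specify the tests for a menu $M$ and an arc. There is a test for each $r<R$ and each leg that contains this arc as $(b_i,b_{i+1})$. If $i=\ell-1$, there is one for each $K'\in M$ as well. The test accepts if some black trail that ends with the given bundle at $b_i$, extended by the given route and the given bundle at $b_{i+1}$,

- is promising, in the case $i<\ell-1$;
- supports $K'$ at time $r+1$, in the case $i=\ell-1$.

All sets $E$ involved in this condition are determined by the background, the two bundles and the route. The models $y_E$ were fixed before the coloring. So these are indeed tests, they do not depend on the coloring, and there are $q^{O(1)}$ of them. Take a coloring, a set $\mathcal S$ and tables as in Lemma 3.

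Say that a term $K$ is *held* at time $r$ if, for some node $a$ in layer $\ell-1$, at least $\kappa s$ entries $(a,0,x)$ end black trails that support $K$ at time $r$. The lemma follows from three claims.

*The empty term is held at time 0.* Take the trails consisting of the root alone, with $\Lambda=\emptyset$ and with all completion vectors in $Z$.

*If $K$ is held at time $r<R$ and $M\in\mathcal S$ covers $K$, then some term of $M$ is held at time $r+1$.* One of the entries $(a,0,x)$ that witness that $K$ is held is not an exception in Lemma 3(b) for the arc to child 0. By Lemma 5, its trail is promising for some leg. Let $j_i$ be the number of the child that this leg takes at $b_i$.

The test for the first arc accepts at least $2\kappa s$ entries with white routes. By Lemma 3(b), at least $\kappa s$ entries $(b_1,j_1,x')$ end promising black trails. One of them is not an exception for the second arc, and we repeat the argument. In this way we reach an entry of $b_{\ell-1}$ that ends a promising black trail and is not an exception for the last arc. Take the term $K'$ that makes this trail promising, and apply Lemma 3(b) with $c=0$. It shows that $K'$ is held at time $r+1$.

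*A term of rank 0 is never held.* Consider the set $E$ given by any completion vector and by a supporting black trail that ends with $(a,0,x)$. We determine its cut rules.

Rule (1) has a black body. The leaves are off the path, so the rules (2) have white heads. Rules (3) are never cut. On a black route all bodies are black. On a white route only the first head can be black, and this happens only on the arc from $a$ to its child 0.

So the only cut rule in $E$ has the head $c_{1,0}(0,v)$, where $v$ is the name of $(a,0,x)$. If a held term contained $\mathit{on}(\rho)$ for a cut rule $\rho$, then $\rho$ would be this rule for at least $\kappa s$ entries. All of them would have the same name, contrary to Lemma 3(a). ∎

## Discussion

Tightness and tightness on all models of the completion give the same semantic guarantee, but they differ computationally. Under the first condition, a satisfiability solver reproduces an unfounded set argument in linear time. Under the second, it can be polynomially slower on every translation of size at most $2^{N^\delta}$. Thus an answer set solver can be essential for efficiency even when completion is correct.

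The translation in our theorem must not depend on the query. Some restriction of this kind is unavoidable, since a translator that sees the query can find the unfounded set itself. Within the size limit, any preprocessing and any clauses learned in advance are allowed. The theorem does not cover solvers that introduce new atoms, or clauses that are not consequences, after the query is given. Nor does it conflict with the blocks world experiments of Babovich, Erdem and Lifschitz, where the level mappings for all models are restrictions of one function.

Two questions remain. We do not know whether the exponents $4/3$ and $3/2$ can be raised to 2. The loss arises because the tables must grow with the number of literals remembered in $T$. Also, rule (3) has two recursive atoms in its body, and the proof uses this to steer around pinned nodes. We do not know whether a similar bound holds for linear recursion, such as the definition of reachability in the Hamiltonian cycle program.

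## Appendix: Definitions

A *rule* has the form $\mathit{Head}\leftarrow A_1,\dots,A_m,\mathit{not}\ A_{m+1},\dots,\mathit{not}\ A_n$, where *Head* is an atom or, in a *constraint*, $\bot$. The atoms $A_1,\dots,A_m$ form its *positive body*.

The *reduct* of a program relative to a set $X$ of atoms is obtained by deleting the rules that contain $\mathit{not}\ A$ with $A\in X$, and deleting all remaining expressions $\mathit{not}\ A$. The set $X$ is an *answer set* if it is the least set closed under the reduct.

The *completion* says that no constraint has a true body, and that an atom is true iff some rule with that head has a true body.

A program is *tight* if atoms can be assigned levels so that in every rule that is not a constraint the head is above the atoms of the positive body. It is *tight on $X$* if the atoms of $X$ can be assigned levels so that this holds for the rules whose head and positive body are in $X$.

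A set $Y$ of atoms is *unfounded* with respect to a query $Q$ if every rule with head in $Y$ has a positive body atom in $Y$ or a member of the body contradicted by $Q$ (Van Gelder, Ross and Schlipf 1991).

A *resolution refutation* of a set of clauses is a sequence of clauses ending with the empty clause. Each of them belongs to the set or is $(C\setminus\{A\})\cup(C'\setminus\{\neg A\})$ for earlier clauses $C\ni A$ and $C'\ni\neg A$.
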